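# Random Placement of Agents Restores Acceleration, up to a Subpolynomial Factor, over Time-Varying Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized stochastic optimization over time-varying undirected graphs. The sample losses are convex and $L$-smooth, the global objective is $\mu$-strongly convex, and $\kappa=L/\mu$. If consensus contracts by a factor $1-\lambda$ every $\tau$ rounds, the worst-case communication complexity is about $(\tau/\lambda)\sqrt\kappa$, so the square-root dependence on $1/\lambda$ available on static graphs is lost. We show that it returns when the topology is unrelated to the data. Let the local functions and the graph sequence be fixed in advance, and let the agents be assigned to the vertices by one uniformly random permutation. If the union of every $\tau$ consecutive graphs has a spanning tree of bounded degree, then $\tau/\lambda+\tau\sqrt{\kappa/\lambda}$ rounds suffice, and in high dimension this many are necessary for randomized first-order methods. With no degree condition, $\tau/\lambda+\tau\lambda^{-3/4}\sqrt\kappa$ rounds suffice. The method keeps the linear speedup in the statistical term of the oracle complexity. Each message holds two vectors and a list of node names. The upper bounds hide logarithms and a factor $\exp(O(\sqrt{\log(d\kappa)}))$, where $d$ is the dimension.

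## I. Introduction

In networks of vehicles, drones or mobile sensors, links appear and disappear while the agents solve a common optimization problem. Complexity theory puts a high price on this. On a static graph with spectral gap $\lambda$, the number of communication rounds scales as $\sqrt{\kappa/\lambda}$ [2]. On a time-varying graph it scales as $\sqrt\kappa/\lambda$ [3]. Rogozin, Bochko, Dvurechensky, Gasnikov and Lukoshkin [1] obtained both scalings for stochastic problems. However, the hard time-varying networks are built with knowledge of which agent holds which function. We ask what time variation costs without this knowledge.

We consider $n\ge2$ agents and the problem
$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}\,\mathbf f_i(x,\xi_i). \tag{1}
$$
Agent $i$ draws independent samples from $\mathcal D_i$. An oracle call evaluates $\nabla\mathbf f_i(x,\xi)$ at one point for one sample. Samples may be reused.

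**Assumption I.1.** Every $\mathbf f_i(\cdot,\xi)$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\mathbb E\|\nabla\mathbf f_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma_i^2$ for all $x$.

Put $\kappa=L/\mu$ and $\sigma_g^2=\frac1n\sum_i\sigma_i^2$. Let $x^*$ solve (1), let $x^0$ be the common starting point, and let $\|x^0-x^*\|\le R$ and $\max_i\|\nabla f_i(x^*)\|\le M$. We assume no similarity between the functions $f_i$.

### A. Related work

The method of [1] combines accelerated minibatch steps with a consensus subroutine. On time-varying graphs it takes $\widetilde O(\frac\tau\lambda\sqrt{\kappa_g})$ rounds, where $\kappa_g$ is computed from the averaged constants of the $f_i$. For a recent static counterpart see [9]. The linear dependence on $1/\lambda$ is optimal in the worst case [3], [4], [5], and it persists when few edges change per round [6], [7]. Faster rates are known for Markovian or slowly varying networks [7], [8]. We place no limit on how fast the graph changes.

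Randomly partitioned data have been exploited in networks with a server. Lee, Lin, Ma and Yang [10] obtain nearly optimal round complexity when machines receive additional independent samples. Shamir [11] removes these samples for least squares. Bounds that go beyond the spectral gap are known for decentralized SGD, mainly with homogeneous data [12]. None of these results covers (1) on an arbitrary graph sequence.

Our method passes an iterate from node to node, as incremental methods do [13], so it needs a walk that meets many distinct nodes quickly. Such walks are studied in temporal graph exploration [14]. For bounded degree, the best bound we know of for visiting all nodes is $O(n^{3/2}\sqrt{\log n})$ rounds, with the graphs known in advance [15].

We borrow several tools. The search for walks uses resampling in the spirit of [16] and the random-rank argument of [17]. The inner solver combines SVRG [18] with a recursive form of cross-fitting [19]. Perturbing an accurate answer so that randomness can be reused goes back to Saks and Zhou [20] and was used in optimization in [21]. The outer loop combines accelerated proximal and minibatch-proximal steps [22], [23], and its last step uses a stability argument [24].

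### B. Our contributions

First, we show that under random placement the coefficient $\tau/\lambda$ of $\sqrt\kappa$ can be replaced by
$$
\tau\min\{\sqrt{\Delta/\lambda},\ \lambda^{-3/4}\},
$$
up to logarithms and a factor subpolynomial in $d\kappa$ (Theorem III.1). An additive term $\tau/\lambda$ remains. Here $\Delta$ is the spanning-tree degree defined in Section II. It is at most $6$ for connected disk graphs in the plane, however the agents move. To our knowledge, no earlier method has a coefficient sublinear in $1/\lambda$ in this setting.

Second, we prove a lower bound that matches this rate for bounded $\Delta$, up to the same factors (Theorem V.1). It covers randomized first-order methods with unrestricted messages in high dimension.

The main new tool is Lemma IV.1. It constructs a walk through $m$ distinct nodes in $\widetilde O(\tau\Delta m)$ rounds, without knowledge of future graphs.

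## II. Preliminaries

### A. Placement of the agents

The network is a sequence of undirected graphs $\mathcal G^k=(V,E^k)$, $V=\{1,\dots,n\}$. We use $p,q$ for nodes and $i$ for agents.

**Assumption II.1.** The graphs and their mixing matrices are fixed in advance. Node $p$ hosts agent $\pi(p)$, where $\pi$ is a uniformly random permutation, independent of the samples and of the method's coins.

The permutation is drawn once, and the method does not know the graphs in advance. If the agents follow i.i.d. trajectories unrelated to their data, the assumption holds conditionally on the set of trajectories. Nodes have distinct names, which they use only to test membership in lists. They know the scalar parameters of the problem and of the network.

### B. Consensus procedure

For $\mathbf v\in\mathbb R^{n\times d}$, let $\bar v$ be the mean of the rows, $\bar{\mathbf v}=\mathbf 1\bar v^\top$, and $\|\mathbf v\|$ the Frobenius norm. We adopt the network assumption of [1].

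**Assumption II.2.** The matrices $\mathbf W^k$ satisfy:

- $[\mathbf W^k]_{pq}=0$ if $p\ne q$ and $(p,q)\notin E^k$;
- $\mathbf W^k\mathbf 1=\mathbf 1$ and $\mathbf 1^\top\mathbf W^k=\mathbf 1^\top$;
- for some integer $\tau\ge1$ and $\lambda\in(0,1)$, $\|\mathbf W^{k+\tau-1}\cdots\mathbf W^k\mathbf v-\bar{\mathbf v}\|\le(1-\lambda)\|\mathbf v-\bar{\mathbf v}\|$ for all $k$ and $\mathbf v$.

A *window* is a block of $\tau$ consecutive rounds. The union of the graphs in a window is connected, since otherwise the indicator of a component would not contract. Let $\Delta\le n-1$ be such that every such union has a spanning tree of maximum degree at most $\Delta$. For example, a connected disk graph on distinct points of the plane contains a Euclidean minimum spanning tree, whose degree is at most $6$. Define
$$
\chi=\min\{1/\lambda,\ \Delta n\},\qquad \bar m=\max\{\chi/\Delta,\ \sqrt\chi\}\le\min\{n,\chi\}.
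$$

A *walk* stays put or crosses one current edge in each round. In a *competition*, nodes hold labelled messages. In every round each node broadcasts its message and keeps the one with the largest label it has seen. The largest message gains a node in every window until it fills the network. It also fills the network once $(1-\lambda)^j<1/n$ after $j$ windows, because the product of the mixing matrices then has no zero entry. So it is *flooded* in $O(\chi\log n)$ windows.

We also use random rounding. Let $[x]_\eta$ be the point nearest to $x$ in the grid $\frac{\eta}{\sqrt d}(\mathbb Z^d+u)$, where $u$ is uniform on $[0,1)^d$. Each rounding uses a fresh shift $u$ common to all nodes, obtained by flooding the proposal with the largest random label. Working coordinate by coordinate gives
$$
\|[x]_\eta-x\|\le\eta,\qquad \mathbb E[x]_\eta=x,\qquad \Pr([x]_\eta\ne[x']_\eta)\le d\|x-x'\|/\eta. \tag{2}
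$$

## III. Algorithm and main result

The method is an accelerated proximal point scheme whose subproblems have condition number at most about $\bar m$. A variance-reduced pass through that many distinct nodes makes progress on such a subproblem. We carry out the pass in about the time of one consensus call. Thus about $1+\sqrt{\kappa/\bar m}$ consensus calls replace the usual $\sqrt\kappa$.

Fix $0<\varepsilon\le\mu R^2/2$ and $0<\beta\le1/2$. Set
$$
S=\Big\lceil\log_2\frac{\mu R^2}{\varepsilon}\Big\rceil,\qquad s=\Big\lceil\sqrt{2\log_2(2000\,dS\kappa^3/\beta)}\Big\rceil,\qquad \gamma=\max\Big\{\mu,\ L\min\Big\{1,\frac{2^{3s+19}}{\bar m}\Big\}\Big\},
$$
$$
K=\lceil6\sqrt{\gamma/\mu}\,\rceil,\quad m=\Big\lceil\frac{2^{2s+11}L}{\gamma}\Big\rceil,\quad \rho=\frac{2^{-s-8}}{L},\quad \alpha_k=\frac{k}{2\gamma},\quad A_k=\frac{k(k+1)}{4\gamma}.
$$
For stages $t=0,\dots,S-1$, set
$$
R_t^2=2^{-t}R^2,\quad \delta_t^2=\frac{\mu R_t^2}{48\gamma K},\quad \eta_t=\gamma R_t2^{-s^2/2},\quad r_t=64+\Big\lceil\frac{\sigma_g^2}{n\gamma^2\delta_t^2}\Big\rceil.
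$$

The method uses two subroutines, built in Section IV-A.

- $\mathrm{Average}(\mathbf v,\eta)$ delivers $[\bar v]_\eta$ to all nodes.
- $\mathrm{Tour}(X,m)$ passes a payload through some $m$ distinct nodes of $X$, each of which updates it. It then delivers the payload and the list of these nodes to everyone.

**Algorithm 1 (outer loop).** All nodes hold the same $x,y,u$. Initially $x=x^0$.

1. For $t=0,\dots,S-1$, set $u\leftarrow x$, and for $k=1,\dots,K$ compute
$$
y\leftarrow\frac{\alpha_ku+A_{k-1}x}{A_k},\qquad u\leftarrow u-\alpha_k\gamma\,(y-\mathrm{Prox}_t(y)),\qquad x\leftarrow\frac{\alpha_ku+A_{k-1}x}{A_k}.
$$
2. Output $\mathrm{Prox}_{S-1}(x)$.

**Algorithm 2 ($\mathrm{Prox}_t(y)$).**

1. Agent $i$ draws fresh samples $\xi_{i1},\dots,\xi_{ir_t}$ and sets $\varphi_{ij}=\mathbf f_i(\cdot,\xi_{ij})+\frac\gamma2\|\cdot-y\|^2$. Node $p$ draws a uniform index $j_p\le r_t$ and sets $\phi_p=\varphi_{\pi(p)j_p}$ and $\Phi_p=\frac1{r_t}\sum_j\varphi_{\pi(p)j}$.
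2. If $\gamma=L$, start from $a=y$ and repeat $a\leftarrow a-\frac1{2L}\mathrm{Average}((\nabla\Phi_p(a))_p,\eta_t)$ for $s^2$ steps.
3. If $\gamma<L$, set $X\leftarrow V$ and $(a,P)\leftarrow\mathrm{Solve}(s)$.
4. Return $[a]_{\delta_t/\sqrt\kappa}$.

Here $\mathrm{Solve}(0)$ returns $(y,\emptyset)$. For $j\ge1$, $\mathrm{Solve}(j)$ does the following.

1. Compute $(a_1,P_1)\leftarrow\mathrm{Solve}(j-1)$ and then $(a_2,P_2)\leftarrow\mathrm{Solve}(j-1)$.
2. Put $v_p=\nabla\Phi_p(a_2)$ for $p\in P_1$ and $v_p=\nabla\Phi_p(a_1)$ otherwise. Compute $g\leftarrow\mathrm{Average}(\mathbf v,\eta_t)$.
3. With $\theta=|P_1|/n$, define $G_p(x)=\nabla\phi_p(x)-\theta\nabla\phi_p(a_2)-(1-\theta)\nabla\phi_p(a_1)+g$.
4. Run $\mathrm{Tour}(X,m)$ from $x_1=a_1$. Its $k$-th node $p_k$ computes $x_{k+1}=x_k-\rho G_{p_k}(x_k)$ and updates the running sum of the iterates.
5. Remove $p_1,\dots,p_m$ from $X$. Return $\frac1m\sum_{k=1}^mx_k$ and $P_1\cup P_2\cup\{p_1,\dots,p_m\}$.

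**Theorem III.1 (Main result).** *Let Assumptions I.1, II.1 and II.2 hold, and put*
$$
\Theta=\log\frac{nd\kappa(\mu^2R^2+M^2+\sigma_g^2)}{\beta\mu\varepsilon},\qquad \Lambda=8^s\,\Theta\log^3n=e^{O(\sqrt{\log(d\kappa S/\beta)})}\,\Theta\log^3n.
$$
*There is a random point $\hat x$ with $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon$ such that, with probability at least $1-\beta$, every node outputs $\hat x$. Algorithm 1 uses*
$$
N_{\rm comm}=O\Big(\Lambda\,\tau\Big(\chi+\sqrt\kappa\,\min\{\sqrt{\Delta\chi},\ \chi^{3/4}\}\Big)\log\frac{\mu R^2}{\varepsilon}\Big) \tag{3}
$$
*communication rounds. Each node draws $O\big(\frac{\sigma_g^2}{n\mu\varepsilon}+\sqrt\kappa\log\frac{\mu R^2}\varepsilon\big)$ samples and makes*
$$
N_{\rm orcl}=O\Big(\Lambda\Big(\frac{\sigma_g^2}{n\mu\varepsilon}+\sqrt{\chi\kappa}\,\log\frac{\mu R^2}{\varepsilon}\Big)\Big) \tag{4}
$$
*oracle calls. A message contains at most two vectors of $\mathbb R^d$, $O(1)$ scalars and $\bar m$ names.*

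For $\tau=1$, bounded $\Delta$ and $\kappa\ge1/\lambda$, bound (3) is at most $O(\Lambda)$ times the optimal worst-case rate $\sqrt{\kappa/\lambda}\log(\mu R^2/\varepsilon)$ of static networks.

For equal variances, the first term of (4) matches the statistical lower bound [26] up to $\Lambda$. The second term is larger than in [1] by a factor of up to $\sqrt\chi$. Also, $L$ is a worst-case smoothness constant, whereas [1] uses an average. Section V explains why the average cannot be used in (3).

## IV. Analysis of the algorithm

We first construct the subroutines. We then show that Algorithm 2 solves a subproblem accurately when the subproblem does not depend on $\pi$. Finally, we show that rounding preserves this independence throughout the run. Proofs are in the Appendix.

### A. Long walks via selection

A *token* is a list of distinct nodes together with a payload. Each node holds one token. A node cannot extend a token that already lists it, so tokens get stuck among the nodes they have visited. To prevent this, we let tokens copy themselves over one another. Surviving tokens then share most of their history, and few nodes appear in any list at all.

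**Algorithm 3 (one attempt at a tour of $m$ nodes of $X$).** Let $N=8m$ and $J=1+\lfloor\log_2N\rfloor$. Let $w_k$ be the largest power of two dividing $k$, and set
$$
c_k=\frac{w_k}{12J},\qquad T_k=\Big\lceil\frac{12J\Delta(1+\ln n)\,n\,w_k}{|X|}\Big\rceil .
$$
Every node starts with an empty list and the initial payload. For $k=1,\dots,N$:

1. *Visit.* Each $p\in X$ that is not in its token's list appends itself. It updates the payload if the list now has at most $m$ entries.
2. *Selection.* Each node labels its token with the *class* $\lfloor\ell/c_k\rfloor$, where $\ell$ is the list length, and a fresh uniform *tag* in $[0,1]$. Labels are compared by class and then by tag. The tokens compete for $T_k$ windows.

**Lemma IV.1.** *For any $X\subseteq V$ and integer $1\le m\le|X|/64$, Algorithm 3 takes $O(\Delta\frac n{|X|}m\log^3n)$ windows. With probability at least $1/7$, some final token lists at least $m$ nodes.*

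Applying the lemma $O(\log n)$ times to the unvisited nodes, with $n$ windows of travel in between, also shows that one walk can visit all nodes in $O(\Delta n\log^4n)$ windows.

**Lemma IV.2.** *Let $0<\beta'\le1/2$. Each of the following can be implemented on a fixed schedule with failure probability at most $\beta'$.*

*(a) If $|V\setminus X|+m\le\bar m/128$, then $\mathrm{Tour}(X,m)$ takes $O(\chi\log^3n\log\frac1{\beta'})$ windows and $O(m\log\frac1{\beta'})$ payload updates per node. Its list depends only on $X$, the graphs and the tags.*

*(b) If $\mathbb E\|\mathbf v\|\le B$ and $B\ge\eta$, then $\mathrm{Average}(\mathbf v,\eta)$ takes $O(\chi\log^3n\log\frac{ndB}{\eta\beta'})$ windows.*

### B. Proximal step with cross-fitted variance reduction

In a call $\mathrm{Prox}_t(y)$, let $z$ minimize $\sum_{i,j}\varphi_{ij}$. An ordinary SVRG analysis fails here, because the nodes that produced the reference point are no longer typical at that point. For this reason $\mathrm{Solve}$ builds two reference points from disjoint sets of nodes. Each node contributes to $g$ a gradient at a point whose tours did not include it.

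**Lemma IV.3.** *Fix $y$, the samples and the lists of all tours. Let $\pi$ be uniform, and let every call of $\mathrm{Average}$ return the rounded exact mean. Then every point $a$ produced in step 2 of Algorithm 2 or returned by $\mathrm{Solve}$ satisfies*
$$
\mathbb E\|a-z\|^2\le2\kappa\|y-z\|^2+16\eta_t^2/\gamma^2 .
$$
*For the last such point, the first term is multiplied by $2^{-s^2}$.*

### C. Proof of the main result

*1) Outer loop.* The *ideal run* is Algorithm 1 with $\mathrm{Prox}_t(y)$ replaced by $[z]_{\delta_t/\sqrt\kappa}$. It depends only on the samples and the shifts of these roundings, so it is independent of $\pi$. We define $\hat x$ as its output.

**Lemma IV.4.** *We have $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon$. Every call at stage $t$ of the ideal run satisfies $\mathbb E\|y-x^*\|^2\le5R_t^2$ and $\mathbb E\|y-z\|^2\le11R_t^2$.*

*2) Putting the proof together.* By Lemma IV.3 and (2), the points $a$ and $z$ almost always round to the same grid point. A union bound along the ideal run then shows that the actual run coincides with it. Appendix E gives this argument and counts the rounds and oracle calls.

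## V. Lower bound

In this section a method may be randomized, may know $\pi$ and all graphs, and may send arbitrary messages. It learns about $f_i$ only through value and gradient queries made by agent $i$.

**Theorem V.1.** *Let $\tau\ge1$, $\lambda\le1/144$, $\kappa\ge4$, $\varepsilon\le\mu R^2/100$ and $Q\ge2$. There are a network satisfying Assumption II.2 with $\Delta=3$ and $n$ of order $1/\lambda$, and a dimension $d\le\mathrm{poly}(\kappa,1/\lambda,\mu R^2/\varepsilon)\log Q$, with the following property. Suppose a method makes at most $Q$ queries per node and uses fewer than*
$$
c\Big(\frac\tau\lambda+\tau\sqrt{\frac\kappa\lambda}\,\log\frac{\mu R^2}{\varepsilon}\Big)
$$
*rounds, where $c>0$ is an absolute constant. Then for some $L$-smooth, $\mu$-strongly convex functions $f_i$ with $\|x^0-x^*\|\le R$, placed as in Assumption II.1, some node outputs a point with $f(x)-f(x^*)>\varepsilon$ with probability at least $1/300$.*

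The proof in Appendix F combines a moving cut as in [3], [6], [7], a chain split among many agents as in [10], and random rotations as in [25].

The same construction shows why (3) involves $L$. Give all odd links of the chain to one agent and all even links to another, and multiply the links by $n/2$. The average smoothness constant remains at most $L$. With constant probability the two agents land on opposite sides of the cut, and the argument then gives a bound of order $(\tau/\lambda)\sqrt\kappa$.

## VI. Conclusion

When agents are placed at random on a fixed graph sequence with bounded $\Delta$, the communication complexity of (1) is $\tau/\lambda+\tau\sqrt{\kappa/\lambda}$, up to logarithms and the factor $\Lambda$. Time variation then costs only an additive term.

Three questions remain open. For unbounded degree, our bounds place the exponent of $1/\lambda$ in front of $\sqrt\kappa$ between $1/2$ and $3/4$. We do not know whether $\Lambda$ can be made polylogarithmic, or whether $\sqrt\chi$ can be removed from (4). Our constants are large, and we make no claim about practical performance.

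## References

[1] A. Rogozin, M. Bochko, P. Dvurechensky, A. Gasnikov, V. Lukoshkin, "An accelerated method for decentralized distributed stochastic optimization over time-varying graphs," arXiv:2103.15598, 2021.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[3] D. Kovalev, E. Gasanov, P. Richtárik, A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469, 2021.

[4] H. Li, Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," JMLR, 2024.

[5] D. Yarmoshik, M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675, 2026.

[6] D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" arXiv:2301.11817, 2023.

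[7] D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov, A. Proskurnikov, "Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds," arXiv:2307.12562, 2023.

[8] D. Dvinskikh et al., "Accelerated consensus and decentralized optimization over slowly varying networks," arXiv:2609.33824, 2026.

[9] M. Sun, K. Yuan, "Accelerated decentralized stochastic gradient descent for strongly convex optimization," arXiv:2606.07496, 2026.

[10] J. D. Lee, Q. Lin, T. Ma, T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595, 2015.

[11] O. Shamir, "Without-replacement sampling for stochastic gradient methods: convergence results and application to distributed optimization," arXiv:1603.00570, 2016.

[12] T. Vogels, H. Hendrikx, M. Jaggi, "Beyond spectral gap: the role of the topology in decentralized learning," arXiv:2206.03093, 2022.

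[13] B. Johansson, M. Rabi, M. Johansson, "A randomized incremental subgradient method for distributed optimization in networked systems," SIAM J. Optim., 2009.

[14] T. Erlebach, M. Hoffmann, F. Kammer, "On temporal graph exploration," J. Comput. Syst. Sci., 2021.

[15] P. Bastide, C. Groenland, L. Michel, C. Rambaud, "Improved exploration of temporal graphs," preprint, 2025.

[16] D. Aldous, U. Vazirani, "'Go with the winners' algorithms," FOCS, 1994.

[17] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," J. Comput. Syst. Sci., 1997.

[18] R. Johnson, T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," NeurIPS, 2013.

[19] V. Chernozhukov et al., "Double/debiased machine learning for treatment and structural parameters," Econometrics Journal, 2018.

[20] M. Saks, S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," J. Comput. Syst. Sci., 1999.

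[21] Y. Jin, I. Karmarkar, A. Sidford, J. Wang, "Reusing samples in variance reduction," preprint, 2025.

[22] H. Lin, J. Mairal, Z. Harchaoui, "A universal catalyst for first-order optimization," NeurIPS, 2015.

[23] J. Wang, W. Wang, N. Srebro, "Memory and communication efficient distributed stochastic optimization with minibatch-prox," COLT, 2017.

[24] O. Bousquet, A. Elisseeff, "Stability and generalization," JMLR, 2002.

[25] B. Woodworth, N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[26] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

## Appendix

### A. Proof of Lemma IV.1

At most $N/2^j$ indices $k\le N$ have $w_k=2^j$. Hence $\sum_kw_k\le NJ$ and $\sum_kw_k^2\le2N^2$. The first inequality gives the running time.

Let $Z_k$ be the number of distinct labels left after selection $k$. Let $I_{k,p}\ge0$ be the increase of the class held by $p$ during that selection. Put $I_k=\sum_pI_{k,p}$ and $h=1+\ln n$.

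*Step 1: few tokens survive unless classes increase.* We count in two ways the token changes during selection $k$.

At the start of any window, at least $Z_k$ labels are present. So the spanning tree of that window has at least $Z_k-1$ edges whose ends start with different labels. Each such edge is active at some time in the window, so one of its ends changes its token during the window. A node is an end of at most $\Delta$ tree edges. There are therefore at least $T_k(Z_k-1)/\Delta$ changes in total.

For the upper bound, condition on everything before the tags are drawn, and fix $p$. Order the nodes by the first time a walk from them reaches $p$ during the selection, breaking ties arbitrarily. This order does not depend on the tags. At every moment, $p$ holds the largest label of an initial segment of the order. In particular, $I_{k,p}$ does not depend on the tags.

Every token that $p$ adopts has a larger tag than all earlier tokens of its class. A sequence of at most $n$ independent uniform tags has at most $\sum_{j\le n}1/j\le h$ such records in expectation. Only $1+I_{k,p}$ classes are relevant to $p$. Summing over $p$ and comparing the two counts,
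$$
\mathbb EZ_k\le1+\frac{\Delta h}{T_k}(n+\mathbb EI_k). \tag{5}
$$

*Step 2: few visits are wasted.* Let $O_k$ be the number of nodes of $X$ that find themselves already listed at visit $k$. Clearly $O_1=0$.

For $k\ge1$, put $k_0=k$ and $k_{i+1}=k_i-w_{k_i}$ until zero is reached. The intervals $(k_i-w_{k_i},k_i]$ partition $\{1,\dots,k\}$. Every token present at visit $k+1$ descends from one of the $Z_{k_i}$ survivors of selection $k_i$. Each survivor received at most $w_{k_i}$ names during the corresponding interval. Thus all current lists together contain at most $\sum_iw_{k_i}Z_{k_i}$ names, and this bounds $O_{k+1}$.

An index $j$ occurs among the $k_i$ only if $j\le k<j+w_j$. Therefore $\sum_kO_k\le\sum_kw_k^2Z_k$. By (5) and the choice of $T_k$,
$$
\frac1{|X|}\sum_k\mathbb EO_k\le\frac{2N^2}{|X|}+\sum_kc_k\Big(1+\frac{\mathbb EI_k}{n}\Big). \tag{6}
$$

*Step 3: a potential.* Let $\ell_p$ be the length of the list held by $p$, and put
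$$
\Psi=\frac1{|X|}\sum_{p\in X}\ell_p+\frac1n\sum_{p\in V}\ell_p .
$$
Visit $k$ raises $\Psi$ by at least $1-O_k/|X|$. Selection $k$ changes $\ell_p$ by at least $c_k(I_{k,p}-1)$, so it changes $\Psi$ by at least $c_k(I_k/n-2)$.

We sum these bounds and use (6). The terms with $I_k$ cancel. Since $N\le|X|/8$ and $\sum_kc_k\le N/12$, the final potential satisfies
$$
\mathbb E\Psi\ge N-\frac{2N^2}{|X|}-3\sum_kc_k\ge\frac N2 .
$$
Hence $\mathbb E\max_p\ell_p\ge N/4$. As $\max_p\ell_p\le N$, it is at least $N/8=m$ with probability at least $1/7$. ∎

### B. Proof of Lemma IV.2

(a) Suppose $\bar m=\chi/\Delta$. The hypothesis gives $|X|\ge n/2$ and $m\le|X|/64$. By Lemma IV.1, one attempt takes $O(\chi\log^3n)$ windows. After it, the tokens with at least $m$ entries draw fresh tags and the winner is flooded. We make $O(\log(1/\beta'))$ independent attempts and use the first $m$ entries of the first winner.

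Suppose instead $\bar m=\sqrt\chi$. We use $m$ phases, starting with an empty token at each node. In a phase, every node of $X$ holding a token that does not list it appends itself, updates the payload and draws a tag. All other tokens are discarded. The tokens then compete by tag for $|V\setminus X|+m$ windows. The best token gains a node per window, so it reaches an unlisted node of $X$, and the next phase can proceed. The phases take at most $\bar m^2=\chi$ windows. The winner is then flooded.

In both cases, the payloads play no role in choosing the list.

(b) If $\chi=1/\lambda$, run $T$ windows of consensus and let each node round its row. By (2), some node obtains a point other than $[\bar v]_\eta$ with probability at most $d\sqrt n(1-\lambda)^TB/\eta$. So $T=O(\chi\log\frac{ndB}{\eta\beta'})$ suffices.

If $\chi=\Delta n$, we compute the sum exactly and then round the mean. Let $X$ be the set of nodes not yet counted. While $|X|\ge64$, run Algorithm 3 for a tour of $\lfloor|X|/64\rfloor$ nodes, with a partial sum as payload, and flood the winner. An attempt takes $O(\Delta n\log^3n)$ windows. With probability at least $1/7$, whatever happened before, it removes at least $|X|/128$ nodes from $X$. After $O(\log(n/\beta'))$ attempts, fewer than $64$ nodes remain with probability at least $1-\beta'$. These flood their vectors one at a time. ∎

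### C. Proof of Lemma IV.3

Write $\eta=\eta_t$. Since $\mu\le\gamma\le L$, all $\varphi_{ij}$ are $\gamma$-strongly convex and $2L$-smooth.

If $\gamma=L$, each gradient step halves the distance to $z$, and rounding adds at most $\eta/(2L)$. After $j$ steps, $\|a-z\|\le2^{-j}\|y-z\|+\eta/L$, which proves the claim. From now on let $\gamma<L$.

A call of $\mathrm{Solve}(s)$ makes fewer than $2^s$ tours, and
$$
2^sm\le2^{3s+12}L/\gamma\le\bar m/128 . \tag{7}
$$
Let $D_p(x)=\phi_p(x)-\phi_p(z)-\langle\nabla\phi_p(z),x-z\rangle$. Then
$$
\tfrac\gamma2\|x-z\|^2\le D_p(x)\le L\|x-z\|^2,\qquad \|\nabla\phi_p(x)-\nabla\phi_p(z)\|^2\le4LD_p(x). \tag{8}
$$

The variables $\omega_p=(\pi(p),j_p)$ are exchangeable. Say that a random point $a$ *uses only $P$* if it is a function of $(\omega_p)_{p\in P}$ and the rounding shifts. Then $e(a)=\mathbb ED_q(a)$ is the same for all $q\notin P$.

By induction, every output $(a,P)$ of $\mathrm{Solve}$ uses only $P$. Indeed, the mean $\bar v$ sums over all agents, so it is determined by $a_1$, $a_2$ and the set $\pi(P_1)$. Hence $g$ uses only $P_1\cup P_2$, and $x_k$ uses only $P_1\cup P_2\cup\{p_1,\dots,p_{k-1}\}$. The sets $P_1$, $P_2$ and $\{p_1,\dots,p_m\}$ are disjoint.

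Consider one call, and put $\bar e=\max\{e(a_1),e(a_2)\}$. We prove that
$$
e(a)\le2^{-s}\bar e+4\eta^2/\gamma. \tag{9}
$$

*Variance.* Let $U=V\setminus P$, so $|U|\ge n/2$ by (7), and fix $q\in U$. For $l=1,2$ and $p\notin P_l$, put
$$
y_p^l=\nabla\phi_p(a_l)-\nabla\phi_p(z),\qquad Y_p^l=\nabla\Phi_p(a_l)-\nabla\Phi_p(z).
$$
Averaging $y_p^l$ over $j_p$ gives $Y_p^l$. By (8) and Jensen's inequality, both have second moment at most $4L\bar e$. Since $\sum_p\nabla\Phi_p(z)=0$,
$$
\bar v=\frac1n\sum_{p\in P_1}Y_p^2+\frac1n\sum_{p\notin P_1}Y_p^1,\qquad G_q(z)=g-\theta y_q^2-(1-\theta)y_q^1 .
$$
The triangle inequality in mean square gives
$$
\mathbb E\|G_q(z)\|^2\le(\eta+4\sqrt{L\bar e})^2\le2\eta^2+32L\bar e. \tag{10}
$$

*Bias.* Define $b=g-\frac1{|U|}\sum_{p\in U}\big(\theta Y_p^2+(1-\theta)Y_p^1\big)$. Since $x_k$ uses no node of $U$, averaging over $j_q$ and over $q\in U$ gives
$$
\mathbb E\langle G_q(z),x_k-z\rangle=\mathbb E\langle b,x_k-z\rangle .
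$$
We can write $b=(g-\bar v)+\sum_{p\notin P_2}c_pY_p^2+\sum_{p\notin P_1}c'_pY_p^1$, where
$$
c=\tfrac1n\mathbf 1_{P_1}-\tfrac{\theta}{|U|}\mathbf 1_U,\qquad c'=\tfrac1n\mathbf 1_{V\setminus P_1}-\tfrac{1-\theta}{|U|}\mathbf 1_U .
$$
Both coefficient vectors sum to zero and have squared norm at most $3/n$. Each family $(Y_p^l)_{p\notin P_l}$ is exchangeable. For any exchangeable family and coefficients summing to zero,
$$
\mathbb E\Big\|\sum_pc_pY_p\Big\|^2=\|c\|^2\big(\mathbb E\|Y_p\|^2-\mathbb E\langle Y_p,Y_{p'}\rangle\big)\le2\|c\|^2\,\mathbb E\|Y_p\|^2,
$$
where $p\ne p'$. Therefore
$$
\mathbb E\|b\|^2\le3\eta^2+144L\bar e/n. \tag{11}
$$

*Descent.* The points $x_k,a_1,a_2,g$ use neither $p_k$ nor $q$. So, inside expectations, we may replace $G_{p_k}(x_k)$ by
$$
G_q(x_k)=\nabla\phi_q(x_k)-\nabla\phi_q(z)+G_q(z).
$$
Strong convexity gives $\langle\nabla\phi_q(x)-\nabla\phi_q(z),x-z\rangle\ge D_q(x)+\frac\gamma2\|x-z\|^2$. With Young's inequality and (8), we obtain
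$$
\mathbb E\langle G_q(x_k),x_k-z\rangle\ge\mathbb ED_q(x_k)-\frac{\mathbb E\|b\|^2}{2\gamma},\qquad \mathbb E\|G_q(x_k)\|^2\le8L\,\mathbb ED_q(x_k)+2\mathbb E\|G_q(z)\|^2 .
$$
Since $8L\rho\le1$,
$$
\mathbb E\|x_{k+1}-z\|^2\le\mathbb E\|x_k-z\|^2-\rho\,\mathbb ED_q(x_k)+\frac\rho\gamma\mathbb E\|b\|^2+2\rho^2\mathbb E\|G_q(z)\|^2 .
$$
Sum over $k$, and use the convexity of $D_q$, the bound $\mathbb E\|x_1-z\|^2\le2\bar e/\gamma$, (10) and (11). This gives
$$
e(a)\le\Big(\frac{2}{\gamma\rho m}+\frac{144L}{\gamma n}+64\rho L\Big)\bar e+\Big(\frac3\gamma+4\rho\Big)\eta^2 .
$$
By the choice of $\rho$ and $m$, and since $n\ge m$, each term in the first bracket is at most $2^{-s}/4$. Also $4\rho\le1/\gamma$. This proves (9).

Finally, $e(y)\le L\|y-z\|^2$. So the output of $\mathrm{Solve}(j)$ has $e(a)\le2^{-sj}L\|y-z\|^2+8\eta^2/\gamma$. The lemma follows from (8) and $L/\gamma\le\kappa$. ∎

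### D. Proof of Lemma IV.4

Fix a stage and write $\delta=\delta_t$, $r=r_t$ and $f^*=f(x^*)$.

*The oracle.* Let $F(y)=\min_x\{f(x)+\frac\gamma2\|x-y\|^2\}$, with minimizer $z_0$. Let $\widehat F$ be the same envelope for the empirical mean $\widehat f$ of the $nr$ sampled losses, and put $\overline F=\mathbb E\widehat F$. Then $\overline F$ is convex and $\gamma$-smooth, and $\nabla\overline F(y)=\gamma\,\mathbb E(y-z)$.

The empirical subproblem has gradient $\zeta=\nabla\widehat f(z_0)-\nabla f(z_0)$ at $z_0$, and $\mathbb E\|\zeta\|^2\le\sigma_g^2/(nr)\le\gamma^2\delta^2$. By strong convexity, $\|z-z_0\|\le\|\zeta\|/\gamma$, and $z_0$ is suboptimal for that subproblem by at most $\|\zeta\|^2/(2\gamma)$. Hence
$$
\mathbb E\|z-z_0\|^2\le\delta^2,\qquad F-\gamma\delta^2/2\le\overline F\le F. \tag{12}
$$
By (2), $\gamma(y-[z]_{\delta/\sqrt\kappa})$ is an unbiased estimate of $\nabla\overline F(y)$ with variance at most $2\gamma^2\delta^2$. Also $F(x^*)=f^*$, and $F(x)-f^*\ge\frac\mu4\|x-x^*\|^2$ because $\gamma\ge\mu$.

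*One stage.* Index the iterates of the stage by $k$, and assume $\mathbb E\|u^0-x^*\|^2\le R_t^2$. Let $g^k$ be the estimate of $\nabla^k=\nabla\overline F(y^k)$. We have $x^k-y^k=-\alpha_k^2g^k/A_k$ and $\gamma\alpha_k^2\le A_k$. Smoothness, convexity and the update of $u$ give, respectively,
$$
\begin{aligned}
A_k\overline F(x^k)&\le A_k\overline F(y^k)-\alpha_k^2\langle\nabla^k,g^k\rangle+\tfrac12\alpha_k^2\|g^k\|^2,\\
A_k\overline F(y^k)&\le A_{k-1}\overline F(x^{k-1})+\alpha_k\overline F(x^*)+\alpha_k\langle\nabla^k,u^{k-1}-x^*\rangle,\\
\tfrac12\|u^k-x^*\|^2&=\tfrac12\|u^{k-1}-x^*\|^2-\alpha_k\langle g^k,u^{k-1}-x^*\rangle+\tfrac12\alpha_k^2\|g^k\|^2 .
\end{aligned}
$$
So $A_k(\overline F(x^k)-\overline F(x^*))+\frac12\|u^k-x^*\|^2$ grows in expectation by at most $2\gamma^2\delta^2\alpha_k^2\le2\gamma\delta^2A_k$ at step $k$. With (12) and $3K\gamma\delta^2=\mu R_t^2/16$, we get
$$
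A_k\,\mathbb E(F(x^k)-f^*)+\tfrac12\mathbb E\|u^k-x^*\|^2\le\tfrac12R_t^2+A_k\mu R_t^2/16 .
$$
Since $9/\mu\le A_K\le25/\mu$, this gives $\mathbb EF(x^K)-f^*\le\mu R_t^2/8$ and $\mathbb E\|u^k-x^*\|^2\le5R_t^2$. The first bound implies $\mathbb E\|x^K-x^*\|^2\le R_t^2/2$, which is the hypothesis of the next stage.

Every center $y$ is a convex combination of the $u^k$, so $\mathbb E\|y-x^*\|^2\le5R_t^2$. Moreover $\|y-z_0\|=\|\nabla F(y)\|/\gamma\le\|y-x^*\|$. Hence $\mathbb E\|y-z\|^2\le10R_t^2+2\delta^2\le11R_t^2$.

*The last step.* Fix $y$ and define
$$
w_{ij}(x)=\varphi_{ij}(x)-\varphi_{ij}(z_0)-\langle\mathbb E\nabla\varphi_{ij}(z_0),x-z_0\rangle .
$$
The linear terms sum to zero. So $z$ minimizes $\sum w_{ij}$, and $\sum w_{ij}(z)\le0$.

Fix $w=w_{ij}$. Let $w'$ be an independent copy, and let $z'$ be the minimizer after $w$ is replaced by $w'$. Put $\nu^2=\mathbb E\|\nabla w'(z)\|^2$ and $\iota^2=\mathbb E\|z-z'\|^2$. Strong convexity gives $nr\gamma\|z-z'\|\le\|\nabla w'(z)-\nabla w(z)\|$. The pairs $(w,z)$ and $(w',z')$ have the same law, so $nr\gamma\,\iota\le2\nu+2L\iota$. Since $nr\gamma\ge64L$, we get $\iota\le4\nu/(nr\gamma)$.

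The vector $\nabla w'(z_0)$ has mean zero and is independent of $z$. So smoothness and convexity give $\nu^2\le2\sigma_i^2+8L\,\mathbb Ew'(z)$. By convexity,
$$
\mathbb Ew'(z)\le\mathbb Ew'(z')+\nu\iota\le\mathbb Ew(z)+\frac{8\sigma_i^2}{nr\gamma}+\frac12\mathbb Ew'(z).
$$
The average of $\mathbb Ew'(z)$ over $(i,j)$ equals $\mathbb E[f(z)+\frac\gamma2\|z-y\|^2]-F(y)$. Hence $\mathbb Ef(z)\le F(y)+16\gamma\delta^2$. Unbiased rounding adds at most $L\delta^2/(2\kappa)\le\gamma\delta^2$. At the last stage,
$$
\mathbb Ef(\hat x)-f^*\le\mu R_{S-1}^2/8+17\gamma\delta^2\le\mu R_{S-1}^2/4\le\varepsilon. \qquad ∎
$$

### E. Putting the proof of Theorem III.1 together

There are $SK+1\le8S\sqrt\kappa$ calls of $\mathrm{Prox}$. Each makes at most $2^{s+1}$ subroutine calls. We give each subroutine a fixed time slot and failure probability $\beta'=\beta/(32S\sqrt\kappa\,2^s)$. By (7), Lemma IV.2(a) applies to all tours.

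*Coupling.* For each center $y$ of the ideal run, define a shadow execution of Algorithm 2. It uses the same samples, indices, tags and shifts as the actual run. Every $\mathrm{Average}$ in it returns the rounded exact mean, and a failed tour is replaced by the first $m$ nodes of $X$.

By induction over time, the actual run equals the ideal run unless one of two events occurs:

1. A subroutine fails on its shadow input.
2. In some shadow execution, $a$ and $z$ round to different points.

We bound their probabilities without conditioning on earlier success. Condition on the samples, the outer rounding shifts of earlier calls, and all tags. This fixes $y$, $z$ and all lists, and leaves $\pi$ uniform. Lemmas IV.3 and IV.4 then give $\mathbb E\|a-z\|^2\le38\kappa R_t^2$ for the intermediate points. For the last point they give $\mathbb E\|a-z\|^2\le38\kappa\,2^{-s^2}R_t^2$.

It follows that every shadow input to $\mathrm{Average}$ has $\mathbb E\|\mathbf v\|=O(\sqrt n(M+\sigma_g+L\sqrt\kappa R))$. Also $\eta_t\ge2^{-s^2/2}\sqrt{\mu\varepsilon}$. By Lemma IV.2, slots of $O(\chi\Theta\log^3n)$ windows suffice, and event 1 has probability at most $\beta/2$.

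Since $\kappa R_t^2/\delta_t^2\le336\kappa^{5/2}$, inequality (2) bounds the probability of a rounding mismatch in one call by $113\,d\kappa^{7/4}2^{-s^2/2}$. Event 2 therefore has probability at most $904\,dS\kappa^{9/4}2^{-s^2/2}\le\beta/2$.

*Communication.* The run takes $O(SK2^s\tau\chi\Theta\log^3n)$ rounds, and $K=O(1+2^{3s/2}\sqrt{\kappa/\bar m})$. Since $\chi/\sqrt{\bar m}=\min\{\sqrt{\Delta\chi},\chi^{3/4}\}$, this gives (3). A payload has at most two vectors. A list has at most $8m\le\bar m$ names, or at most $n=\bar m$ names in the exact summation.

*Samples and oracle calls.* We have $R_{S-1}^2\ge\varepsilon/\mu$ and $K^2=O(\gamma/\mu)$. So each node draws at most
$$
\sum_t(K+1)r_t=O\Big(SK+\frac{K^2\sigma_g^2}{n\gamma\mu R_{S-1}^2}\Big)=O\Big(S\sqrt\kappa+\frac{\sigma_g^2}{n\mu\varepsilon}\Big)
$$
samples. Each is used $O(2^s)$ times for averaging. Tours occur only if $\gamma<L$, and they add $O(SK2^sm\Theta)$ calls. In that case $L/\gamma\le\chi$, so $Km=O(4^s\sqrt{\kappa L/\gamma})=O(4^s\sqrt{\chi\kappa})$. This gives (4). ∎

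### F. Proof of Theorem V.1

*The network.* Let $\nu=\lfloor1/(72\lambda)\rfloor\ge2$ and $n=3\nu$. Put $A=\{1,\dots,\nu\}$ and $B=\{2\nu+1,\dots,n\}$. The tree $\mathcal T_b$ consists of a binary heap on $\{1,\dots,b\}$ rooted at $b$, a binary heap on $\{b+1,\dots,n\}$ rooted at $b+1$, and the edge $(b,b+1)$. Its degree is at most $3$.

A *right sweep* uses $b=\nu,\dots,2\nu-1$, and a *left sweep* uses $b=2\nu,\dots,\nu+1$. The sweeps alternate, starting with a right one. Each tree is followed by $\tau-1$ rounds without edges. We take $\mathbf W=I-\mathcal L/6$, where $\mathcal L$ is the current Laplacian.

Give the edge $(b,b+1)$ depth $0$, and give every other edge the depth of its lower end in its heap. An edge $e$ of depth $j(e)$ lies on at most $2n/2^{j(e)}$ of the paths to $b$. For $x\in\mathbb R^n$, let $\nabla_ex$ be the difference across $e$. By Cauchy–Schwarz,
$$
\sum_p(x_p-x_b)^2\le\sum_p2\sum_{e\in\mathrm{path}(p,b)}2^{j(e)}(\nabla_ex)^2\le4n\,x^\top\mathcal Lx .
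$$
Since $\mathcal L\preceq6I$, every window contracts by a factor of at most $1-1/(24n)\le1-\lambda$.

Within a right sweep, a walk starting in $A$ stays on the left of the moving cut and cannot reach $B$. Likewise, no walk goes from $B$ to $A$ within a left sweep. So a walk that visits $A,B,A,B$ in this order meets a left, a right and another left sweep. It therefore takes at least $\tau\nu$ rounds.

*The functions.* Take $x^0=0$ and set
$$
\epsilon_0=\sqrt{\frac{\varepsilon}{\mu R^2}}\le\frac1{10},\qquad N=\Big\lceil\frac14\sqrt{\frac\kappa n}\,\ln\frac1{9\epsilon_0}\Big\rceil,\qquad \varsigma=\frac{\epsilon_0}{\kappa N}.
$$
Define $q\in(0,1)$ by $q^{-1/2}-q^{1/2}=4\sqrt{n/\kappa}$. Then $\ln(1/q)\le4\sqrt{n/\kappa}$, so $q^{N-1}>9\epsilon_0$.

Let $u_1,\dots,u_{2N}$ be uniformly random orthonormal vectors. Define the *links*
$$
l_1=\langle u_1,x\rangle-a_0,\qquad l_j=\langle u_j-u_{j-1},x\rangle\ \ (2\le j\le2N),\qquad l_{2N+1}=\sqrt{1-q}\,\langle u_{2N},x\rangle .
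$$
The quadratic $\frac L{16n}\sum_jl_j^2+\mu\|x\|^2$ is minimized at $x^\circ=a_0\sum_jq^ju_j$. Choose $a_0$ so that $\|x^\circ\|=R/2$. Put $h_1=l_1^2$, put $h_j=(|l_j|-\varsigma\|x\|)_+^2$ for $j\ge2$, and let
$$
f_i=\frac L{16}\sum_{j\equiv i\ (\mathrm{mod}\ n)}h_j+\mu\|x\|^2 .
$$

For $j\ge2$, the function $h_j$ has a Lipschitz gradient. Differentiation gives $\|\nabla h_j-\nabla l_j^2\|\le8\varsigma\|x\|$ and, almost everywhere,
$$
-8\varsigma I\preceq\nabla^2h_j\preceq\nabla^2l_j^2+8\varsigma I .
$$
The links of one agent have orthogonal gradients, and $LN\varsigma=\mu\epsilon_0$. Hence each $f_i$ is $\mu$-strongly convex and has smoothness constant at most $L/4+3\mu\le L$. Also $\|x^*-x^\circ\|\le\|\nabla f(x^\circ)\|/\mu\le\epsilon_0R/2$, so $\|x^*\|\le R$.

Call $x$ *$j$-blind* if $|\langle u_k,x\rangle|\le\varsigma\|x\|/2$ for all $k>j$. No $(N-1)$-blind point is an $\varepsilon$-solution. Indeed, such a solution would satisfy $\|x-x^*\|\le\sqrt2\epsilon_0R$ and $\|x\|\le2R$. Its projection on the span of $u_N,\dots,u_{2N}$ would have norm at most $\epsilon_0R$. The projection of $x^\circ$ would then have norm at most $3\epsilon_0R$. But this norm is at least $q^{N-1}R/(2\sqrt2)>3\epsilon_0R$.

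*Information follows walks.* Fix $\pi$, and let $p_j$ be the node holding link $j$. Let $j(p,t)$ be the largest $j$ for which some walk of $t$ rounds visits $p_1,\dots,p_j$ in order and ends at $p$. By maximality, $p$ does not hold link $j(p,t)+1$.

Consider the execution in which a query at node $p$ after $t$ rounds is answered with all links beyond $j(p,t)$ deleted. The index $j(p,t)$ never decreases along a walk. So everything that $p$ knows at time $t$ is a function of the coins and of the vectors $u_k$ with $k\le j(p,t)$.

By concentration on the sphere, each query or output made at $(p,t)$ fails to be $j(p,t)$-blind with probability at most $4N\exp(-(d-2N)\varsigma^2/8)$. Take $d=2N+O(\varsigma^{-2}\log(nNQ))$ large enough. Then all queries and outputs are blind with probability at least $0.999$. On this event, the deleted terms held by the querying node vanish together with their gradients. So this execution is the true one, and any node with $j(p,t)<N$ at the final time fails.

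*The walk is long.* Suppose $N\ge4$, and split $p_1,\dots,p_N$ into $\lfloor N/4\rfloor$ consecutive quadruples, ignoring the remainder. Each lies in $A\times B\times A\times B$ with probability
$$
\frac{\nu^2(\nu-1)^2}{n(n-1)(n-2)(n-3)}\ge\frac1{108}.
$$
So with probability at least $1/216$, at least a fraction $1/216$ of them do. Visiting $p_1,\dots,p_N$ in order then takes $\Omega(\tau nN)$ rounds.

Suppose $N<4$. With probability $1/3$ we have $p_1\in A$. Then $j(p,t)=0$ for $p\in B$ during the first $\tau\nu=\Omega(\tau nN)$ rounds.

In both cases, a method that stops earlier fails with probability at least $1/216-1/1000>1/300$. Moreover,
$$
\tau nN=\Omega\Big(\frac\tau\lambda+\tau\sqrt{\frac\kappa\lambda}\log\frac{\mu R^2}\varepsilon\Big).
$$
The vectors $u_j$ are independent of $\pi$, so some fixed choice of them gives at least the same failure probability. ∎
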